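# On the Size of Regular Expressions with Complement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Converting an $n$-state finite automaton into a regular expression requires size $2^{\Theta(n)}$ in the worst case, and it has been unclear whether complement helps. We prove that every $n$-state nondeterministic automaton has an equivalent regular expression with complement of size $n^{O(\log n)}$. The expression uses the original alphabet and is correct on words of every length. The proof reduces nondeterministic reachability to $O(n^3)$ nested linear computations, and expresses each of them using a single copy of the previous one.

## 1 Introduction

Can a finite automaton be exponentially more succinct than a regular expression (RE) that is allowed to use complement? For plain REs the answer is yes, even for deterministic automata over a fixed alphabet. Attias, Reyzin, Srebro and Vardi (2026) argue that gaps of this kind determine what it means to learn a regular language, and they tabulate the known ones. For converting automata into expressions with complement, their table has only the $2^{O(n)}$ bound inherited from plain REs, and they leave its tightness open. We show that it is far from tight.

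**Theorem 1.1 (Quasi-Polynomial NFA → RE(¬) Translation).** *Every NFA with $n$ states over $\{0,1\}$ has an equivalent regular expression with complement of size $n^{O(\log n)}$.*

The proof works unchanged for any fixed alphabet. Table 1 places the result among the known bounds.

*Table 1: Worst-case size of an expression for an $n$-state automaton. The new bound is in bold.*

| Source | RE | RE(¬), as listed by Attias et al. | RE(¬), Theorem 1.1 |
|---|---|---|---|
| DFA | $2^{\Theta(n)}$ | $2^{O(n)}$ | $n^{O(\log n)}$ (special case) |
| NFA | $2^{\Theta(n)}$ | $2^{O(n)}$ | $\boldsymbol{n^{O(\log n)}}$ |

Thus, up to a quasi-polynomial, RE(¬) length is never larger than DFA size, NFA size or RE length. In particular, an improper learner for RE(¬) is also a learner for NFAs, with a loss in the size parameter that does not depend on the length of the examples.

There are three difficulties.

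- **Passing state.** Consecutive factors of a Kleene star share no letters, so they cannot directly pass on the state of an automaton. Recent work on star height (OpenAI, 2026a,b,c) shows how to pass the state of a *linear* computation, with no bound on size.
- **Linearizing.** The usual linearization of an NFA has exponential dimension. We replace it by $O(n^3)$ nested linear computations of polynomial dimension.
- **Nesting.** Using even two copies of each computation in the next would give exponential size. We show that one copy suffices.

## 2 REs and Regular Languages

**Expressions.** Let $\Sigma=\{0,1\}$. Expressions in RE(¬) are built from $\emptyset$, $\epsilon$ and letters by union, concatenation, star and complement. Size is the number of symbols. Intersection costs $O(1)$ extra symbols by De Morgan's law. We write $\Sigma^{[a,b]}$ for the words whose length lies in $[a,b]$.

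**Automata.** Fix an NFA with $n$ states, where $n$ is large. Let $\mathbb B$ be the monoid of Boolean $n\times n$ matrices, and let $\mu(w)\in\mathbb B$ record which states reach which on the word $w$. The powers of a Boolean matrix are periodic from exponent $(n-1)^2+1$ on, with period dividing $n!$ (Kim, 1982). So for $N=n^2\,n!$,
$$h^{a+N}=h^a\qquad(h\in\mathbb B,\ a\ge N).\tag{1}$$

A *family* has one expression $E_{qq'}$ for each pair of states. It is *sound* if $w\in E_{qq'}$ implies $\mu(w)_{qq'}=1$. It *covers* $w$ if the converse holds for $w$.

**Conventions.** A string is *short* if it has $\mathrm{poly}(n)$ bits. A number is *moderate* if it is at most $2^{\mathrm{poly}(n)}$. An expression is *small* if its size is $n^{O(\log n)}$. Polynomial-space computations may use short advice.

For $0\le a<M$, put
$$\sigma(a)=a+Ma^2<M^3.\tag{2}$$
The differences $\sigma(a)-\sigma(b)$ with $a\ne b$ are all distinct. Indeed, a positive difference determines $a-b$ by reduction modulo $M$, and then $a+b$.

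### 2.1 Known gaps between REs and automata

The exponential lower bound for plain REs is due to Ehrenfeucht and Zeiger (1976) for growing alphabets. Gelade and Neven (2012) and Gruber and Holzer (2008) treated fixed alphabets. For finite languages the bound is $n^{\Theta(\log n)}$ (Gruber and Johannsen, 2008). So with complement, every regular language meets the bound that plain REs achieve for finite ones. In the opposite direction, RE(¬) can be non-elementarily more succinct than automata (Stockmeyer and Meyer, 1973).

## 3 Small Expressions for Local Tests

In this section we show that small expressions can run polynomial-space tests on exponentially long windows.

**Lemma 3.1 (Products).** *Given a small sound family, there is a small sound family covering all products of at most $\mathrm{poly}(n)$ covered words.*

*Proof.* Add $\epsilon$ to each $E_{qq}$. Then replace $E_{qq''}$ by $\bigcup_{q'}E_{qq'}E_{q'q''}$ a total of $O(\log n)$ times. ∎

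**Lemma 3.2 (Lengths).** *For moderate $a$ and $b$, the languages $\Sigma^a$ and $\Sigma^{[a,b]}$ have expressions of size $\mathrm{poly}(n)$.*

*Proof.* Take the first primes $p$ until their product exceeds $a$. They have size $O(\log a)$. To obtain $\Sigma^a$, intersect $\bigcap_p\Sigma^{a\bmod p}(\Sigma^p)^*$ with the complement of $\big(\bigcap_p\Sigma^p(\Sigma^p)^*\big)\Sigma^*$. The interval is $\Sigma^a\Sigma^*\setminus\Sigma^{b+1}\Sigma^*$. ∎

A *program on grid $g$* is a sequence $X_1,\dots,X_T$ of subsets of $(\Sigma^g)^*$. Each is one of the following:

- a constant;
- a union of two earlier sets;
- the complement in $(\Sigma^g)^*$ of an earlier set;
- $X_iA$ for an earlier $X_i$, where $A\subseteq(\Sigma^g)^*$ is a constant whose membership depends only on length.

**Lemma 3.3 (Sharing).** *Suppose $T=\mathrm{poly}(n)$, $g\ge100T^3$ is moderate, and all constants are small. Then $X_T\Sigma^g$ has a small expression.*

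*Proof.* Compute each set together with its complement, and renumber. This gives $2T$ steps, each a constant, a union, a concatenation, or the De Morgan dual of one of these. Use (2) with $M=2T+1$. After step $t$ we hold an expression for
$$Y=\bigcup_{i\le t}X_i\Sigma^{\sigma(i)}.$$
Let $\mathrm{Mask}_t$ consist of the words whose length is congruent modulo $g$ to one of $\sigma(1),\dots,\sigma(t)$.

To add $X_iA$ to $X_t$, replace $Y$ by
$$Y\big(\epsilon\cup A\Sigma^{\sigma(t)-\sigma(i)}\big)\cap\mathrm{Mask}_t .$$
Since the differences in (2) are distinct, only the shifted copy of $X_i$ survives the mask. Constants are added by union. For a dual step, complement within $\mathrm{Mask}_{t-1}$, perform the ordinary step, and complement within $\mathrm{Mask}_t$. Every operation mentions $Y$ once. Finally, select the residue of the output and pad to the next multiple of $g$. ∎

**Lemma 3.4 (Words of One Length).** *For every moderate $\ell$, there is a small sound family that contains only words of length $\ell$ and covers all of them.*

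*Proof.* Let $g$ be a sufficiently large polynomial in $n$. Lemma 3.1 handles $\ell<2g$. Otherwise write $\ell=ag+\ell'$ with $g\le\ell'<2g$.

Let $X^a_{qq'}$ be the set of words in $(\Sigma^g)^*$ whose last $ag$ letters lead from $q$ to $q'$. The sets $X^1_{qq'}$ are small constants, and
$$X^{a+b}_{qq''}=\bigcup_{q'}\big(X^a_{qq'}\Sigma^{bg}\cap X^b_{q'q''}\big).$$
So $X^a_{qq'}$ has a program with $O(n^3\log\ell)$ steps. By Lemma 3.3, the expression $(X^a_{qq'}\Sigma^g\cap\Sigma^{(a+1)g})\Sigma^*$ is small. It tests the first $ag$ letters. Intersect it with $\Sigma^\ell$ and with a test of the last $\ell'$ letters, and take the union over the intermediate state. ∎

**Scanners.** Group letters into *blocks* of a moderate length $H$, and put $\Gamma=\Sigma^H$. In words over $\Gamma$, we count positions in blocks and see each block only through its matrix. In particular, periods refer to the sequence of matrices.

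Fix moderate $W<Q$. A *scanner* receives $w\in\Gamma^*$ and a short string $\gamma$, which we also read as an integer.

- The *record* of a position consists of its residue modulo $Q$ and the matrices of the preceding $W$ blocks, or as many as exist.
- The scanner makes polynomially many *stops*. The first is at position $0$. Each further stop is at the first position after a specified stop where a polynomial-space test succeeds, if there is one. The test may consult the records of that position and of the stops already made up to it.
- The scanner then decides in polynomial space from $\gamma$, the order and records of the stops, and the record of the end of $w$.

The description of a scanner does not involve $H$.

**Lemma 3.5 (Scanners Have Small Expressions).** *Given polynomially many scanners with common polynomial bounds, there are $s,\Delta=\mathrm{poly}(n)$ and moderate $g$ and $H=g2^s$ such that, for each scanner, the following language has a small expression:*
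$$\{wz:\ w\in\Gamma^*,\ \gamma<2^s,\ z\in\Sigma^{\Delta H+g\gamma},\ \text{the scanner accepts }(w,\gamma)\}.$$

*Proof.* An *array* is a Boolean function $A(w,\gamma)$ with $\gamma\in\{0,1\}^s$. We represent it *with delay $j$* by
$$\{wz:A(w,\gamma)=1,\ z\in\Sigma^{jH+g\gamma}\}.$$
Each of the following takes $O(1)$ program steps on grid $g$:

- increasing the delay, and taking Boolean combinations at equal delay;
- flipping bit $i$ of $\gamma$, by appending $\Sigma^{H\pm g2^i}$ according to that bit, which adds one to the delay;
- evaluating $A$ at $w$ without its last $a$ blocks, by appending $\Sigma^{aH}$;
- taking the OR of $A$ over all prefixes of $w$, by appending $\Gamma^*$.

Flips and Boolean operations let us quantify over bits of $\gamma$. By Lemmas 3.2 and 3.4, the following are small constants: the bits of $\gamma$, the bits of the position modulo $Q$, and the entries of the last block's matrix. One conditional shift per address bit then produces an array holding the current record, addressed by part of $\gamma$.

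A polynomial-space computation with access to arrays is described by a quantified Boolean formula of polynomial size whose atoms query those arrays (Savitch, 1970; Stockmeyer and Meyer, 1973). Hence each test takes polynomially many steps. Prefix ORs locate the first success of a test, and make its record and its order relative to other stops available at all later positions.

The number of steps does not depend on $g$. Choose $s$, $\Delta$ and then $g$ large enough, apply Lemma 3.3, and pad the delay to $\Delta$. ∎

By symmetry, the lemma also holds for scanners that read from right to left.

## 4 From NFAs to REs with Complement

### 4.1 Markers and episodes

We first need boundaries that can be recognized locally. The next lemma is a polynomial-space form of Krieger's (1982) marker lemma. It uses the color reduction of Linial (1992) and the ruling sets of Awerbuch et al. (1989).

**Lemma 4.1 (Markers).** *For every moderate $d$, there are a moderate radius $r$ and a rule that decides in polynomial space, from the blocks within distance $r$, whether a position is a marker. Markers are more than $d$ apart. If $[a,b]$ contains no marker, then the text between $a+r$ and $b-r$ has a period at most $d$.*

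*Proof.* Call $p$ *rough* if its window $[p,p+2d)$ has no period at most $d$. Two rough positions within distance $d$ have different windows.

Read each window as a polynomial of degree less than $2d$ over a field of moderate size exceeding $\max(4d^2,2^{n^2})$. For rough $p$, take the least field element at which its polynomial differs from those of all other rough positions within distance $d$. Color $p$ by this element and the value there. Colors have $\ell=\mathrm{poly}(n)$ bits, and rough positions within distance $d$ have different colors.

Start with all rough positions. In round $i=1,\dots,\ell$, delete each survivor with color bit $i$ equal to $1$ that is within distance $d$ of a survivor with bit $i$ equal to $0$. The final survivors are the markers. They are more than $d$ apart, and every rough position is within $\ell d$ of one. The recursion has polynomial depth, and $r=(\ell+3)d$ suffices.

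A word of length at least $\pi+\pi'-1$ with periods $\pi,\pi'$ has period $\gcd(\pi,\pi')$ (Fine and Wilf, 1965). So consecutive non-rough windows have the same least period, which proves the last claim. ∎

Appendix A fixes a moderate spacing $d_3$. Call the corresponding markers *coarse*, and let $r_3$ be their radius. Put
$$K=n^3+n+1,\qquad L=2d_3(4K+2)+r_3,\qquad R=r_3+2d_3 .$$
For a position $t$, let $m(t)$ be the first coarse marker at or after $t+L$. The *episode* with *origin* $t$ runs from $t$ to $m(t)+R$. A *spacer* is a product of four episodes. Episodes and spacers form prefix codes.

Call a word *plain* if it is a product of at most $20$ words, each having at most $3L$ blocks or a period at most $d_3$. By Lemma 4.1, spacers are plain. So are words with no spacer as a prefix, even with $L$ more blocks appended. Factors of plain words are plain.

We take $W=10LN$ and $Q=PN^{\lceil\log_2W\rceil+1}$, where the moderate number $P$ is also fixed in Appendix A.

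**Lemma 4.2 (Plain Words).** *A scanner can find the end of an episode that begins at a stop. It can also compute $\mu$ on a plain stretch between two stops, or from a stop to the end. On other stretches it may give up, but never errs.*

*Proof.* The end of the episode is the first sufficiently late position that lies $R$ after a marker.

To compute $\mu$, alternate two moves until the target is reached. First advance $W$ blocks. Then, if the last $2d_3$ blocks have a period at most $d_3$, jump to the first position where this fails. Each round passes at least one of the $20$ factors.

A jump of fewer than $W$ blocks is visible in full. A longer jump, apart from its last block, continues a known least period $\pi\le d_3$. Comparing the windows at its two ends gives its length modulo $\pi$. Since $\pi N$ divides $\mathrm{lcm}(\pi,Q)$, we also know the length modulo $\pi N$. By (1), this determines the product. ∎

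### 4.2 Reducing nondeterminism to linear maps

A *triple* of width $\omega\le n$ is $\delta=(B,A,C)$, where $B,A,C$ are Boolean matrices of dimensions $n\times\omega$, $\omega\times\omega$ and $\omega\times n$, and $A$ contains a permutation matrix. Its *value* is $BAC$. Its *height* is
$$(n-\omega)(n^2+1)+\#\{\text{ones in }A\}<K.$$

Given triples $\delta=(B,A,C)$ and $\delta'=(B',A',C')$ and a matrix $h\in\mathbb B$, put $D=ChB'$. We define a triple $\delta\circ_h\delta'$ with value $BAC\,h\,B'A'C'$.

1. If the widths are equal and $D$ contains a permutation matrix, take $(B,ADA',C')$.
2. Otherwise, the ones of $D$ are covered by fewer than $\max(\omega,\omega')$ rows and columns. This is immediate for unequal widths and is König's theorem for equal ones. So $D=D_1D_2$ with inner dimension less than $\max(\omega,\omega')$. Take $(BAD_1,I,D_2A'C')$.

All choices are made canonically. The height of the result does not depend on $B$. In case 2, it exceeds the height of the wider input.

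**Levels.** We define prefix codes $U_k$. Each $u\in U_k$ has a triple $\delta(u)$ of value $\mu(u)$ and height at least $k$. Let $U_0=\{\epsilon\}$ and $\delta(\epsilon)=(I,I,I)$.

A *run of level $k$* is a word
$$s_1u_1s_2u_2\cdots s_iu_i\qquad(i\ge1),$$
where the $s_j$ are spacers and $u_j\in U_k$. Write $\delta_j=\delta(u_j)=(B_j,A_j,C_j)$. For $j\ge2$, junction $j$ is *flat* if $\delta_{j-1}\circ_{\mu(s_j)}\delta_j$ has height at most $k$. Otherwise it is *rising*. A run is flat if all its junctions are.

**Lemma 4.3 (Flat Junctions Act by Permutations).** *In a flat run,*
$$\mu(u_1s_2\cdots u_i)=B_1\pi_2\cdots\pi_i\,A_iC_i,$$
*where $\pi_j$ is a permutation matrix determined by $\delta_{j-1}$, $\mu(s_j)$ and $\delta_j$.*

*Proof.* Both inputs of a flat junction have height at least $k$, so it falls under case 1. Let $D=C_{j-1}\mu(s_j)B_j$, and let $\pi_j$ be the first permutation matrix contained in $A_{j-1}D$. Then $\pi_jA_j\le A_{j-1}DA_j$ entrywise. The product triple has height at most $k$, while $\delta_j$ has height at least $k$. So the right side has no more ones than the left, and the two are equal. The claim follows by induction on $i$. ∎

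Let $U_{k+1}$ consist of the level-$k$ runs whose last junction $i\ge2$ is their first rising one. Give such a word the triple
$$\big(\mu(s_1)B_1\pi_2\cdots\pi_{i-1},\,A_{i-1},\,C_{i-1}\big)\circ_{\mu(s_i)}\delta_i .\tag{3}$$
Its value is correct by Lemma 4.3, and its height exceeds $k$. Hence $U_K=\emptyset$.

Permuting columns is linear over $\mathbb F_2$. Pad all matrices to size $n\times n$, encode triples as bit vectors, and let junction $j$ act linearly by
$$G_0(\delta_{j-1},s_j,\delta_j):\ (X,e,\mathit{out})\mapsto
\begin{cases}(X\pi_j,\ e,\ 0)&\text{if flat,}\\[2pt]
\big(0,\ 0,\ (X,\,e,\,e\delta_{j-1},\,e\mu(s_j))\big)&\text{if rising.}\end{cases}\tag{4}$$
Here $e\in\mathbb F_2$. On arguments that are not triples of height at least $k$, let $G_0$ be zero.

Apply these maps in order to $(B_1,1,0)$. The run is flat exactly when $e=1$ at the end. It belongs to $U_{k+1}$ exactly when $\mathit{out}\ne0$. In these two cases, the result together with $\mu(s_1)$ and $\delta_i$ gives the run's matrix or the triple (3), respectively.

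### 4.3 The translation

To *trim* a run, delete all but the last $L+R$ blocks of its first episode, and append any $L$ blocks at the end of the run.

**Proposition 4.4 (Flat Runs).** *For suitable moderate $d_3$, $P$ and $H$, and every $k<K$, a small sound family covers all trimmed flat runs of level $k$.*

The proof is in Appendix A. Its strategy is as follows.

The factors of a star meet inside spacers, and the position of each cut encodes a vector. The two sides of a cut cannot always agree on that vector. We absorb their disagreement into an affine shift, which cancels when two trajectories are added. Spacers that admit no such cut have special structure, which inner stars exploit.

An inner star is correct only while its spacers have that structure. Checking this separately would require a second copy of the level below. Instead we send many trajectories through the same star. An unsuitable spacer lets only a few of them through, so the arrival of all of them certifies the result.

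*Proof of Theorem 1.1.* By Lemma 3.4, any word of moderate length is a product of polynomially many covered words whose lengths are powers of two. Lemmas 4.2 and 3.5 give a small sound family for plain words of at least $\Delta$ blocks. Here the last $\Delta$ blocks, which the scanner does not see, are tested by Lemma 3.4. Take the union of these families and those of Proposition 4.4.

Given an input, set aside its incomplete last block and the $L$ blocks before it. Shorter inputs are already handled. The remaining word has no prefix in $U_K$.

Suppose a word has no prefix in $U_{k+1}$. Remove its longest prefix that is a level-$k$ run, if there is one. That run is flat. What remains either has no spacer as a prefix, or is a spacer followed by a word with no prefix in $U_k$. The second case is impossible for $k=0$.

Descending through the levels, we obtain at most $K$ flat runs separated by spacers, and a remainder with no spacer as a prefix. Each run is followed by at least $L$ blocks that belong to no other run. So the input is a product of at most $K$ trimmed flat runs, $O(K)$ plain words and fewer than $H$ letters.

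By Lemma 3.1, one small sound family covers every word. Take the union over initial and accepting states. ∎

### 4.4 Comparison to OpenAI (2026a,b,c)

Those papers prove that generalized star height is bounded. They work in a vector space with one coordinate for each element of the transition monoid, which for an NFA can have $2^{\Theta(n^2)}$ elements, and they give no bound on expression size.

We take the following ideas from them:

- cutting inside marker-delimited episodes;
- cancelling affine shifts by comparing two trajectories;
- hiding one segment with a table of shifts;
- moving cuts through periodic text;
- recovering an origin from the reason that another cut failed.

Lemma A.2 is their clock, with the number of coordinates reduced to a polynomial. Lemma A.1 replaces their shift table by one with short certificates.

The reduction in Section 4.2, the scanners, and the certification that permits nesting with one copy are the contributions of this paper. The levels $U_k$ are in the spirit of factorization forests (Simon, 1990). A related polynomial depth bound for Boolean matrices appears in Jecker (2021).

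## 5 Discussion and Open Questions

Complement removes the exponential gap between nondeterministic automata and regular expressions. The only superpolynomial step in our construction is Lemma 3.1, which is applied to polynomially many pieces. We do not know whether NFAs have polynomial-size expressions with complement. The proof uses complement essentially, so it does not settle the translation of NFAs into expressions with intersection alone.

Our result concerns description length. It does not resolve the learning question of Attias et al. (2026), whether plain REs or NFAs are learnable in polynomial time with membership queries under the uniform distribution.

## Appendix A: Small Expressions for Flat Runs

We prove Proposition 4.4. All tests depend only on the sequence of block matrices. For the analysis, we may therefore extend any word to an infinite sequence over $\mathbb B$ with infinitely many coarse markers. Every position $t$ is then the origin of a spacer $s(t)$. All vector spaces are over $\mathbb F_2$ and have polynomial dimension.

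### A.1 Hiding one segment

Neither side of a cut knows the matrix of the segment that contains the cut. The next lemma makes that matrix irrelevant.

**Lemma A.1.** *For a space $V$, there is an ordered tree of polynomial depth and constant fan-in, with short values and polynomial-space gates. It maps leaves $h=(h_1,\dots,h_I)\in\mathbb B^I$ to their product and to a pair $(v,v')\in V^2$, with the following property. For any linear maps $A(h)$ on $V$, put*
$$T_h(x)=(x+v)A(h)+v'.\tag{5}$$
*Then for every $h$ and $x$ there is a leaf $j$ such that changing $h_j$ does not change $T_h(x)$.*

*Proof.* There is a function $\psi:(\{0,1\}^2)^{100}\to\{0,1\}$ such that every input has a coordinate on which every change flips $\psi$. For a random $\psi$, a given input fails with probability $p=(7/8)^{100}<1.6\cdot10^{-6}$. This event is independent of all but $D<45000$ of the others. Since $ep(D+1)<1$, the local lemma (Erdős and Lovász, 1975) gives $\psi$.

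Label each leaf by its $n^2$ bits. A node with $100$ children applies $\psi$ to the first two bits of their labels and XORs the remaining bits coordinatewise. This shortens the label by one bit. Moreover, some child has the property that every change to its label changes the node's label. After $n^2-1$ layers we have a single bit, and every change to a certain leaf flips it.

Take one such subtree for each $d\in V^2$. With a binary tree, compute $(v,v')$ as the sum of those $d$ whose subtree outputs $1$. Each node also carries the product of its leaves.

Given $h$ and $x$, let $y=T_h(x)$. Choose the sensitive leaf of the subtree $d=(v,v')+(x,y)$. Any change there makes the pair equal to $(x,y)$, and then (5) again sends $x$ to $y$. ∎

The output of the tree is determined by leaf $j$ and the values of the siblings along its path to the root. The *left siblings* depend only on earlier leaves and form a short string. The *right siblings* depend only on later leaves.

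### A.2 A clock

Let *messages* be short strings of a fixed length. Let $\mathcal X$ be the set of Boolean functions of at most three message bits. Let $M$ be a moderate power of two and $\varepsilon=1/(1024M^3)$. On $\mathbb T=\mathbb R/\mathbb Z$, write $\|\cdot\|$ for distance to zero. On products, use the maximum metric.

**Lemma A.2.** *For some $\kappa=\mathrm{poly}(n)$, there are sets $\mathcal L_\alpha,\mathcal R_\alpha\subseteq\mathbb T^\kappa$ for each message $\alpha$, a nonempty set of regular points, and points $v_0,\dots,v_{M-1}$, all computable in polynomial space, such that:*

1. *The sets $\mathcal L_\alpha$ are disjoint, and so are the sets $\mathcal R_\alpha$. If $z\in\mathcal L_\alpha+\mathcal R_\beta$ with $\alpha\ne\beta$, then no other ordered pair of messages represents $z$.*
2. *If $z$ is regular, each $\mathcal L_\alpha\cap(z-\mathcal R_\alpha)$ contains a ball of radius $\varepsilon$.*
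3. *For each $z$, at most $300|\mathcal X|$ indices $a$ admit $b\ne a$ such that an irregular point lies within $\varepsilon$ of $z-v_a+v_b$.*

*Proof.* Each $\chi\in\mathcal X$ has one *solo* coordinate and a *batch* of coordinates. The batch has one coordinate for every function $f$ from at most $200$ bits of an index to $\{0,\frac1{100},\dots,\frac{99}{100}\}$. Duplicate a coordinate if needed to make the batch size odd. Set $v_a=20\varepsilon\sigma(a)$ in solo coordinates and $v_a=f(a)$ in coordinate $f$.

For each $\chi$, points $l\in\mathcal L_\alpha$ and $r\in\mathcal R_\alpha$ must satisfy the following.

- If $\chi(\alpha)=0$: in the solo coordinate, $\|l\|\le\varepsilon$ and $\|r\|\ge4\varepsilon$. In every batch coordinate, $l$ is within $\frac1{16}$ of $\{0,\frac16,\frac36\}$ and $r$ is within $\frac1{16}$ of $\{\frac26,\frac46,\frac56\}$.
- If $\chi(\alpha)=1$: in the solo coordinate, $\|l\|\ge4\varepsilon$ and $\|r\|\le\varepsilon$. Each of $l$ and $r$ has norm at most $\frac1{50}$ in a majority of the batch.

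A point is regular if all its solo coordinates have norm greater than $6\varepsilon$ and every batch has a coordinate of norm at most $\frac1{100}$. We use that any $j$ distinct strings are distinguished by $j-1$ of their bits.

(1) The solo coordinates give disjointness. Suppose a second pair $(\alpha',\beta')$ represents $z$. Unless it is $(\beta,\alpha)$, some $\chi$ has $\chi(\alpha)=0$, $\chi(\beta)=1$ and $\chi(\alpha')=\chi(\beta')$. Its solo coordinate then has norm both at most $2\varepsilon$ and at least $3\varepsilon$, a contradiction.

The reversed pair would make $\mathcal L_\alpha-\mathcal R_\alpha$ meet $\mathcal L_\beta-\mathcal R_\beta$. Take a batch with $\chi(\alpha)=0$ and $\chi(\beta)=1$. Points of the first set have norm at least $\frac1{24}$ in all its coordinates. Points of the second have norm at most $\frac1{25}$ in one of them. So the sets are disjoint.

(2) In a solo coordinate, split $z$ as $0+z$ or $z+0$. In a batch with $\chi(\alpha)=0$, the sums of centers include all sixths, so $z$ splits with both parts within $\frac1{24}$ of centers. In a batch with $\chi(\alpha)=1$, split a coordinate of norm at most $\frac1{100}$ as $z+0$. Put $l=0$ on half of the other coordinates and $r=0$ on the rest. All these splits have slack at least $\varepsilon$.

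(3) In a solo coordinate, the differences $v_a-v_b$ are at least $20\varepsilon$ apart, so at most one pair fails.

Suppose $300$ indices $a$ fail in one batch, with partners $b(a)$. A loopless functional graph is $3$-colorable, so we can choose $100$ of these indices with no chosen index the partner of another. Some $f$ takes all $100$ values on them and vanishes on their partners. In that coordinate, one of the points $z-v_a+v_{b(a)}$ has norm at most $\frac1{200}$, a contradiction. ∎

### A.3 Parameters and classes

**Four systems.** At each level we use four protocols, $c=0,1,2,3$. Protocol $c$ evaluates compositions of affine maps $G_c(\delta,s,\delta')$, starting with the maps (4).

If $G_c$ is $x\mapsto xA+\beta$, define its linear lift by
$$\widehat G_c:(\delta_1,X,x,e)\mapsto(\delta_1,\,XA,\,xA+e\beta,\,e).$$
Call its space $V_c$, and put $\iota(\delta_1)=(\delta_1,I,0,1)$. Applying successive lifts to $\iota(\delta_1)$ retains $\delta_1$ and records the composite affine map.

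Protocol $c$ will define maps $T_c(\delta,s,\delta')$ on $V_c$ with linear part $\widehat G_c$, and we set $G_{c+1}=T_c$. So the four spaces, and the message formats given below, are fixed before any lengths are chosen.

**Lengths.** Let $I$ be the number of leaves in Lemma A.1 for $V_0$. Let $\mathcal X$ refer to the messages of protocol $0$, and put
$$J=2I+300|\mathcal X|.$$
Choose $M$ large enough to index $J+1$ copies of every message in any one of protocols $1$–$3$. Apply Lemma A.2, and put
$$Z_1=(4/\varepsilon)^\kappa,\qquad S_1=8M^3Z_1,\qquad d_1=100M^3Z_1 .$$
The markers of Lemma 4.1 for spacing $d_1$ are *fine*. Let $r_1$ be their radius.

Choose distinct moderate primes $q_1,\dots,q_\kappa>4d_1N/\varepsilon$. Let $P$ be their product, and define $\theta\in\mathbb T^\kappa$ by
$$\theta_i=\lfloor q_i(\varepsilon/4)^i\rfloor/q_i .$$
Put $\theta^0_i=(\varepsilon/4)^i$. Choosing digits in base $4/\varepsilon$ shows that every point is within $\varepsilon/4$ of some $\ell\theta^0$ with $0\le\ell<Z_1$. Also, $\ell\theta$ is within $\varepsilon/4$ of $\ell\theta^0$ when $|\ell|\le d_1$. Hence $\ell\theta$ meets every $\varepsilon$-ball as $\ell$ ranges over either of the following:

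- **(D1)** any $Z_1$ consecutive integers;
- **(D2)** any $P$-term arithmetic progression with positive step at most $d_1N$.

For (D2), the step is coprime to $P$, so the progression visits all of $\prod_i(q_i^{-1}\mathbb Z/\mathbb Z)$.

The remaining lengths are
$$Z_2=2r_1+Pd_1N,\qquad S_2=8M^3Z_2,\qquad d_2=100IM^3Z_2,\qquad S_0=Y_0=4(I+1)d_2,$$
$$Y_c=2Y_{c-1}+(M+1)(S_c+2d_2)\quad(c=1,2,3),\qquad S_3=8M^3Y_2,\qquad d_3=10Y_3 .$$
A fine marker is *medium* if the preceding $d_2$ positions contain no fine marker. Medium markers are more than $d_2$ apart.

**Zones.** Fix a level $k$. *Offsets* are measured from a spacer's origin. Protocol $c$ cuts at offsets in its *zone*
$$[z_c,z_c+S_c],\qquad z_c=2d_3(4k+4-c).$$
The zones occur in the order $3,2,1,0$, after all zones of lower levels. Distinct zones are at least $d_3$ apart.

For $1\le j\le I$, put $\tau_j=z_0+4jd_2$. *Window $j$* of an origin $t$ is $[t+\tau_j,\ t+\tau_j+d_2]$. Define three conditions on $t$:

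- $\mathrm{near}_1(\rho)$: a fine marker lies within $\rho$ of an endpoint of one of its windows;
- $\mathrm{near}_2(\rho)$: the same holds for a medium marker;
- $\mathrm{near}_3(\rho)$: a coarse marker lies within $\rho$ of $t+L$.

**Classes.** Define $\mathcal C_0\supseteq\dots\supseteq\mathcal C_4=\emptyset$ as follows. A spacer belongs to the classes of its origin.

- $\mathcal C_0$ contains all origins.
- $\mathcal C_1$ contains $t$ if $(m(t)-t)\theta$ is irregular, or if $\mathrm{near}_1(Z_1)$, $\mathrm{near}_2(Z_2)$ or $\mathrm{near}_3(Y_0)$ holds.
- $\mathcal C_2$ contains the $t\in\mathcal C_1$ with $\mathrm{near}_2(2Z_2)$ or $\mathrm{near}_3(2Y_1)$.
- $\mathcal C_3$ contains the $t\in\mathcal C_2$ with $\mathrm{near}_3(2Y_2)$.

**Offsets for protocols 1–3.** For $0\le a<M$, choose $0\le\ell_a<Z_1$ with $\ell_a\theta^0$ within $\varepsilon/4$ of $v_a$. Put
$$o_1(a)=z_1+8Z_1\sigma(a)+\ell_a,\qquad o_2(a)=z_2+8Z_2\sigma(a),\qquad o_3(a)=z_3+8Y_2\sigma(a).$$

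**Lemma A.3.** *Fix positions $t$ and $m$. Call $a$ spoiled if, for some $b\ne a$, the position $t'=t+o_c(a)-o_c(b)$ satisfies the following:*

- *for $c=1$, $\mathrm{near}_1(Z_1)$ holds or $(m-t')\theta$ is irregular;*
- *for $c=2$, $\mathrm{near}_2(2Z_2)$ holds;*
- *for $c=3$, $\mathrm{near}_3(2Y_2)$ holds.*

*At most $J$ indices are spoiled, and at most one when $c=3$.*

*Proof.* Let $\rho$ be the tolerance in the relevant near condition. The differences $o_c(a)-o_c(b)$ are more than $2\rho$ apart and lie in $[-S_c,S_c]$, while $2S_c+2\rho<d_c$. So for each tested offset, at most one pair lands within $\rho$ of a marker. There are $2I$ tested offsets for $c\le2$, and one for $c=3$.

For $c=1$, the point $(o_1(a)-o_1(b))\theta$ is within $\varepsilon$ of $v_a-v_b$. Lemma A.2(3) bounds the remaining failures. ∎

### A.4 The protocols

A protocol has two tests for a cut at position $p$.

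- The *left test* reads from the origin $t$ to $p$. It rejects or returns $(\delta,x,\nu)$: the previous triple, a vector in $V_c$, and a tag.
- The *right test* reads from $p$ onward without knowing $t$. It rejects or returns $(\delta',y,\nu')$ and an *exit*, which is where it believes the spacer ends.

Tags range over $\{0,\dots,J\}$ for $c\ge1$. For $c=0$ there is only one tag. Some right answers are called *starts*. In each answer, the right test identifies a coarse marker $m$. Its exit is three episodes after $m+R$, or $3-c$ episodes after it in the case of a start.

A cut is *accepted* if both tests answer. It is *faithful* if its exit is the end of $s(t)$, $\nu'=\nu$, and $y=T_c(\delta,s(t),\delta')(x)$.

**Lemma A.4.** *There are protocols, computable by scanners, with these properties.*

- **(P1)** *If $t\in\mathcal C_c$, every accepted cut is faithful.*
- **(P2)** *If $t\in\mathcal C_c\setminus\mathcal C_{c+1}$, every choice of $\delta,x,\nu,\delta'$ occurs at an accepted cut.*
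- **(P3)** *If $t\notin\mathcal C_c$, the accepted cuts have a common exit and return at most $J$ pairs $(y,\nu')$.*
- **(P4)** *A left answer is determined by its offset. Each $(\delta,x,\nu)$ has a report offset at which it is returned on every text.*
- **(P5)** *If $L$ is a coarse marker, the starts at positions in $[z_c-Y_3,z_c]$ identify $m=L$. They return exactly the answers $(\delta',y,\nu)$ with $y\in\{0,\iota(\delta')\}$.*

*Proof.* **Protocol 0: the map.** Call $t$ *marked* if each of its windows contains a fine marker. The first markers in these windows then end $I$ consecutive segments starting at $t$. The matrices of these segments are the leaves of Lemma A.1.

A message consists of $\delta,x,\delta',y$ and one of four types:

- *tree*, with a leaf $j$ and values for its left siblings;
- *direct*, with a matrix $h$;
- *report*;
- *start*.

Define $T_0$ by the first applicable rule.

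1. If there are messages $\alpha\ne\beta$ and an integer $\ell$ with $\ell\theta\in\mathcal L_\alpha$ and $(m(t)-t-\ell)\theta\in\mathcal R_\beta$, put $T_0(x)=(x+x_\alpha)\widehat G_0+y_\beta$. The pair is unique by Lemma A.2(1).
2. If $t$ is marked, use (5) with $A=\widehat G_0$.
3. Otherwise put $T_0(x)=x\widehat G_0$.

**Protocol 0: the tests.** At an offset $\ell$ in the zone, the left test finds the message $\alpha$ with $\ell\theta\in\mathcal L_\alpha$. It returns that message's $\delta$ and $x$ in the following cases.

- *Tree:* $\ell\in[\tau_j-d_2,\ \tau_j-d_2+Z_1)$, the windows before $j$ contain markers, and the left siblings are correct.
- *Direct:* some window ending at least $r_1$ before the cut has no marker, and $h$ is the matrix from $t$ to $p$.
- *Report:* always.

The right test requires that $[p-z_0+L-S_0,\ p-z_0+L]$ contain no coarse marker, and takes the next one as $m$. Thus $m=m(t)$ for every possible origin. It finds $\beta$ with $(m-p)\theta\in\mathcal R_\beta$, and returns that message's $\delta'$ and $y$ in the following cases.

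- *Tree:* for all origins allowed by the offset range of $j$, windows $j,\dots,I$ contain markers, and their first markers are the same. Using the claimed left siblings and the true right siblings, (5) sends $x$ to $y$ for every value of leaf $j$.
- *Direct:* $y=x\widehat G_0$, where the spacer's matrix is computed from $h$ and the text after $p$.
- *Start:* $y\in\{0,\iota(\delta')\}$.

**Protocol 0: analysis.** An accepted cut with $\alpha\ne\beta$ is faithful by rule 1. If $\alpha=\beta$, Lemma A.2(1) excludes rule 1. A tree cut is then faithful by rule 2, and a direct cut by rule 3. This proves (P1). Property (P3) is vacuous. Properties (P4) and (P5) follow from (D1), since all the clock sets contain $\varepsilon$-balls.

For (P2), let $t\notin\mathcal C_1$. The coarse-marker check passes throughout the zone, and $(m(t)-t)\theta$ is regular.

If $t$ is marked, take $j$ from Lemma A.1 and the truthful tree message. By (D1) and Lemma A.2(2), both sides read this message at some offset in its range. Moving the origin by less than $Z_1$ does not change the markers in any window. So the cut is accepted.

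Otherwise, some window $j$ has no fine marker. The next fine marker is medium, so it lies more than $Z_2$ beyond that window. By Lemma 4.1, the text at offsets from $\tau_j+r_1$ to $\tau_j+d_2+Z_2-r_1$ has a period $\pi\le d_1$. By (1), all the offsets
$$\tau_j+d_2+r_1+a\pi N\qquad(0\le a<P)$$
have the same prefix matrix $h$. By (D2), both sides read the truthful direct message at one of them.

**Protocols 1–3: the map.** A message consists of $\delta,x,\nu$ and one of three types: *report*, *unused*, or *tree*. A tree message also contains $\delta'$, a leaf $j$, and values for its left siblings. Give each message $J+1$ indices below $M$, and declare the remaining indices unused.

Order the tree indices by leaf. We can then divide the first $z_c+S_c$ blocks of a spacer into fixed segments, so that the offsets $o_c(a)$ for leaf $j$ lie in segment $j$. Define $T_c$ by (5) for these segments, with $A=\widehat G_c$.

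This definition requires that $G_c$ depend on the first $z_c+S_c$ blocks only through their product. That holds for $G_c=T_{c-1}$: zone $c$ lies inside the first segment of protocol $c-1$, and before the text used to find its markers. Apart from this product, $G_c$ depends only on $\delta,\delta'$, the later blocks up to offset $L$, the matrix of the rest of the spacer, and $m(t)-t$ modulo $P$.

**Protocols 1–3: the tests.** The left test answers at $o_c(a)$ if the message is a report, or a tree message with correct left siblings.

The right test considers the *candidates* $p-o_c(b)$, for all indices $b$ that are not unused. The cut is *vetoed* if $c\le2$ and some candidate has $\mathrm{near}_3(Y_c)$, or if $c=1$ and some candidate has $\mathrm{near}_2(Z_2)$. The right test answers in two situations.

- *Decoding.* The cut is not vetoed, exactly one candidate lies in $\mathcal C_c$, and its index has a tree message. The test takes that candidate as the origin and computes the right siblings. If (5) sends $x$ to the same $y$ for every value of leaf $j$, it returns $(\delta',y,\nu)$.
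- *Start.* Number the answers listed in (P5) by $1\le a\le M$. The test returns the $a$-th answer if no candidate lies in $\mathcal C_c$ and some coarse marker $m$ satisfies
$$m-(p-z_c+L)-2Y_{c-1}-a(S_c+2d_2)\in[1,d_2].\tag{6}$$

For $c\le2$, all candidates $t'$ of an unvetoed cut have the same $m(t')$. For $c=3$, at most one candidate has $\mathrm{near}_3(2Y_2)$. Under (6), every candidate has $m(t')=m$ and satisfies $\mathrm{near}_3(Y_c)$, but not $\mathrm{near}_3(2Y_{c-1}+S_c)$.

Thus a scanner can perform the right test, by Lemma 4.2. In all four protocols, it identifies $m$, and whether the answer is a start, from the text up to $m+d_3+r_3$.

**Protocols 1–3: analysis.** Property (P4) is immediate.

For (P1), let $t\in\mathcal C_c$. Then $t$ is a candidate at every cut where the left test answers. So no start occurs, and decoding recovers the true origin and message.

For (P2), candidates lie within $S_c$ of $t$. Since $t\in\mathcal C_c\setminus\mathcal C_{c+1}$, no cut is vetoed. Take the truthful message for the leaf given by Lemma A.1. One of its $J+1$ indices is unspoiled, and that cut is accepted.

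For (P3), let $t\notin\mathcal C_c$. Every decoded cut has a spoiled index. For $c\le2$ there are at most $J$ such cuts, all with the true exit. For $c=3$ there is at most one. Two starts within distance $S_c$ have the same marker and the same $a$ in (6), hence the same answer and exit.

It remains to see that starts and decoded cuts cannot both occur for this $t$. If $c\le2$, a start gives $t$ the property $\mathrm{near}_3(Y_c)$, which vetoes all its cuts. If $c=3$, decoding implies $\mathrm{near}_3(2Y_2+S_3)$ at $t$, whereas a start excludes it.

For (P5), marker spacing forces $m=L$. We must find, among the $d_2$ positions satisfying (6) for a given $a$, one with no candidate in $\mathcal C_c$. Any interval of $d_2$ origins contains at most $20IZ_2$ origins with $\mathrm{near}_2(2Z_2)$.

- For $c=3$, every position works.
- For $c=2$, at most $20MIZ_2<d_2$ positions are excluded.
- For $c=1$, choose $t$ without $\mathrm{near}_2(2Z_2)$ such that $t+z_1$ lies in the first half of the interval. By Lemma A.3, some unused index $b$ is unspoiled. Then $p=t+o_1(b)$ works. ∎

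### A.5 Iterating a protocol

Let $F\subseteq\Gamma^*$ consist of the words satisfying these three conditions.

1. The right test at position $0$ returns some $(\delta',y,\nu)$.
2. After its exit, the word has the form $u_1s_2u_2\cdots s_iu_iw'$, where $i\ge1$, all $u_j\in U_k$, $\delta(u_1)=\delta'$, and $s_2,\dots,s_i\in\mathcal C_{c+1}$.
3. The left test on $w'$ returns $(\delta(u_i),x,\nu)$, where $x$ is the image of $y$ under the maps $T_c$ of junctions $2,\dots,i$.

Let $\mathrm{Start}$ say that the right test at position $0$ gives a start. Let $\mathrm{Mark}$ say that $L$ is a coarse marker. Put
$$E_{k,c}=\Gamma^{[z_c-Y_3,\,z_c]}\,(F^*\cap\mathrm{Start})\ \cap\ \mathrm{Mark}.\tag{7}$$

Consider a text with a coarse marker at $L$. Skip $3-c$ episodes after $L+R$, and parse what follows as $u_1s_2u_2\cdots$ for as long as possible. Let $x_i^0$ and $x_i^1$ be the images of $0$ and $\iota(\delta_1)$ under the maps $T_c$ of junctions $2,\dots,i$.

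The affine shifts cancel in $x_i^0+x_i^1$. This sum records $\delta_1$ and the composite of the maps $G_c$. Its last coordinate is $1$, so $x_i^0\ne x_i^1$.

A *certificate at $t$* is a tuple $(\delta,x,x')$ with $x\ne x'$ that has the following property. For every tag $\nu$, the prefixes ending at the report offsets of $(\delta,x,\nu)$ and $(\delta,x',\nu)$ from $t$ belong to $E_{k,c}$.

**Lemma A.5 (Certificates).** *Let $t-R$ be a coarse marker. Then $(\delta,x,x')$ is a certificate at $t$ if and only if, for some $i$:*

- *$t$ is the end of $u_i$, and $s_2,\dots,s_i\in\mathcal C_c$;*
- *$\delta=\delta_i$ and $\{x,x'\}=\{x_i^0,x_i^1\}$.*

*Proof.* Consider the chains of factors in (7). Each chain ends in the zone of an origin lying $R$ after a coarse marker. Zones have width less than $d_3$. So a chain ending at a report offset from $t$ has $t$ as its last origin, and has the corresponding left answer.

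By (P5), chains begin with exactly the states $(0,\nu)$ and $(\iota(\delta_1),\nu)$. Suppose $s_2,\dots,s_i\in\mathcal C_c$. A chain applies $T_c$ and preserves its tag at each of these spacers. This follows from the definition of $F$ if it passes over the spacer, and from (P1) if it cuts there. So its state after $u_i$ is $(x_i^0,\nu)$ or $(x_i^1,\nu)$.

All these states reach their report offsets. A chain can pass over the spacers in $\mathcal C_{c+1}$, cut in the others by (P2), and finish by (P4). This settles all origins up to and including that of the first spacer outside $\mathcal C_c$. For $c=0$ there is no such spacer, and we are done.

No factor can pass over that spacer, since $\mathcal C_{c+1}\subseteq\mathcal C_c$. By (P3), all chains that continue beyond it share one exit and have at most $J$ states. They therefore follow one common parse, possibly different from the original one. Along that parse, (P1) prevents the number of states from growing at spacers in $\mathcal C_c$. At the next spacer outside $\mathcal C_c$, (P3) applies again.

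By induction, every later origin receives at most $J$ states. A certificate requires $2(J+1)$. ∎

A certificate asserts only that certain prefixes *belong* to $E_{k,c}$. This is what allows us to use one copy of that expression.

### A.6 Using one copy

**The call.** To check conditions 2 and 3 for a word $w$, the factor $F$ uses a certificate for an earlier language $E$.

- If $c<3$, take $E=E_{k,c+1}$. Since $G_{c+1}=T_c$, Lemma A.5 certifies the parse, its classes, its first and last triples, and the required composite map.
- If $c=3$ and $k\ge1$, take $E=E_{k-1,0}$. Since $\mathcal C_4=\emptyset$, the factor contains just one word $u_1\in U_k$. By (3) and (4), a certificate and the matrix of the first spacer of $u_1$ determine its end and its triple.
- If $c=3$ and $k=0$, then $u_1=\epsilon$ and no call is needed.

Number the episodes of a spacer $0,1,2,3$. For $c<3$, the call uses episode $c+1$ of the spacer that ends at the exit. For $c=3$, it uses the first episode of $u_1$. Let $t_0$ be the origin of that episode. The language $E$ is applied to the text from position
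$$\lambda=m(t_0)-L.$$
A scanner can locate $t_0$ and $m(t_0)$.

We now fix $g$, $H$ and $\Delta$ by Lemma 3.5 for all the scanners used in the construction.

**Starting the call at the right place.** Let $\mathrm{Pre}\subseteq\Gamma^*$ contain the prefixes that have reached $t_0$ and in which a scanner sees no coarse marker at or after $t_0+L$. The scanner ignores the last $\Delta$ blocks. It can still determine $t_0$, because $R=r_3+2d_3$ and $\Delta<d_3$. So $\mathrm{Pre}$ contains the prefix of length $\lambda$, and contains only prefixes with length in $[t_0,\,m(t_0)+R]$.

Every word in $E$ has a marker at $L$. Thus a factorization in $\mathrm{Pre}\cdot E$ splits at a position in $[\lambda,\lambda+L+R]$. As $Q>L+R$, comparing residues identifies the split at $\lambda$.

To make this comparison, use two scanner languages, in which $|w|$ counts blocks:
$$\mathrm{In}=\{wz:z\in\Sigma^{\Delta H+g(|w|\bmod Q)}\},\qquad
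\mathrm{Out}=\{wz:z\in\Sigma^{\Delta H+g((|w|-\lambda)\bmod Q)}\}.$$
Put
$$E'=\Big(\mathrm{Pre}\,\big(E\,\Sigma^{[\Delta H,\,\Delta H+H-1]}\cap\mathrm{In}\big)\cap\mathrm{Out}\Big)\,\Sigma^{[1,H]}\ \cap\ \Gamma^*.$$
Then $E'$ consists of the words whose part after $\lambda$ lies in $E$, followed by $\Delta+1$ arbitrary blocks.

**Checking all reports at once.** Let $\gamma$ encode a proposed certificate and the offset $\ell$ at which $w$ ends. Let $\mathrm{Test}$ be the language given by Lemma 3.5 for a scanner that reads $w$ without its last $\Delta+1$ blocks and does the following.

- It runs the right test.
- It checks that $\ell$ lies in zone $c$ and that $|w|-\ell-R$ is a coarse marker.
- It checks that the proposed certificate gives conditions 2 and 3 for the left answer associated with $\ell$.

Let $\mathrm{Len}$ contain the words with
$$(\ell-o-\Delta-2)H+g\gamma$$
letters, where $o$ ranges over the report offsets of the certificate in $\gamma$. The called zone precedes the current one, so $\ell-o\ge d_3\ge2\Delta+2$. Hence $\mathrm{Len}$ is small by Lemma 3.5.

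The word $w$ without its last block, followed by $g\gamma$ letters, lies in $(\Gamma^*\setminus E')\,\mathrm{Len}$ exactly when some required report is missing.

Finally, let $\mathrm{Left}$ say that the left test answers at the end of $w$. A right-to-left scanner checks this, finding the origin from its coarse marker. We obtain
$$F=\Big(\mathrm{Test}\setminus\big((\Gamma^*\setminus E')\,\mathrm{Len}\big)\Big)\,\Sigma^{[1,H]}\ \cap\ \Gamma^*\ \cap\ \mathrm{Left}.\tag{8}$$

**The size.** The languages $\mathrm{Start}$ and $\mathrm{Mark}$ are scanner tests as well. They do not need the last $\Delta$ blocks of a chain. Together, (7) and (8) mention $E$ once, and all their other ingredients are small with a common bound. Along the sequence
$$E_{0,3},\ E_{0,2},\ E_{0,1},\ E_{0,0},\ E_{1,3},\ \dots,\ E_{K-1,0},$$
the size therefore grows by an additive $n^{O(\log n)}$ at each step. There are $4K=O(n^3)$ steps, so all these expressions are small.

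**Conclusion.** Apply the report check in (8) once more, without $\mathrm{Left}$, taking $E'=E_{k,0}\Gamma^{\Delta+1}$ and $\ell=L$. Let the scanner require that the certificate describe a flat run.

By Lemmas 4.2 and 4.3, the scanner can compute the matrix of the word up to its last $L$ blocks and test any entry $(q,q'')$. Test entry $(q'',q')$ on the last $L$ blocks by Lemma 3.4, and take the union over $q''$.

By Lemma A.5, the resulting family is sound. Since $\mathcal C_0$ contains all spacers, it covers every trimmed flat run of level $k$. This proves Proposition 4.4. ∎
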